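# Fast Spherical Gauss-Laguerre Transforms from the Minimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $\mathbb R^3$ with spherical Gauss-Laguerre (SGL) bandlimit $B$ has $\Omega=B(B+1)(2B+1)/6$ Fourier coefficients. The sampling theorem of Prestin and Wülker recovers them from $8B^3$ samples, asymptotically $24\,\Omega$, and the fastest associated transforms take $\mathcal O(B^3\log^2B)$ operations. We prove a sampling theorem with exactly $\Omega$ samples, the least possible number. It holds for a family of node sets on concentric spheres that includes explicit ones. For every set in the family, we give forward and inverse transforms that take $\mathcal O(B^3\log B)$ operations in exact arithmetic, once $\mathcal O(B^3)$ constants have been precomputed. A probabilistic argument shows that the family also contains a set for which the weighted transform has condition number $\mathcal O(B^9)$. This last bound concerns errors in the samples, not rounding errors inside the algorithms.

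## 1 Introduction

The classical FFT of Cooley and Tukey [1965] recovers $N$ Fourier coefficients from exactly $N$ samples in $\mathcal O(N\log N)$ operations. Its generalizations usually lose something on both counts. On the sphere $\mathbb S^2$, a function with bandlimit $L$ has $L^2$ coefficients, whereas the sampling theorems of Driscoll and Healy [1994] and McEwen and Wiaux [2011] use about $4L^2$ and $2L^2$ samples. Khalid et al. [2014] reach $L^2$ samples by interpolating instead of integrating, and Khalid [2026] gives an exact $\mathcal O(L^3)$ transform on these samples. Related multi-shell schemes have been designed for antipodally symmetric signals in diffusion MRI, with a different radial basis from the one considered here [Bates et al., 2017].

Our setting is the Hilbert space $H=L^2(\mathbb R^3,\mathrm e^{-|x|^2}\mathrm dx)$. It has the orthonormal basis of *SGL basis functions*

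$$
H_{nlm}(r,\vartheta,\varphi)=\sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}}\;L^{(l+1/2)}_{n-l-1}(r^2)\,r^l\,Y_{lm}(\vartheta,\varphi),\qquad |m|\le l<n,
$$

where $L_k^{(\alpha)}$ is a generalized Laguerre polynomial and $Y_{lm}$ is a spherical harmonic. Expansions of this kind are used in protein docking [Ritchie and Kemp, 2000]. The functions with *bandlimit* $B$ form the space

$$
V_B=\operatorname{span}\{H_{nlm}:n\le B\},\qquad \Omega=\dim V_B=\frac{B(B+1)(2B+1)}6 .
$$

Prestin and Wülker [2016, Theorem 3.4] proved that the coefficients $\hat f_{nlm}=\langle f,H_{nlm}\rangle_H$ of $f\in V_B$ are given by a quadrature rule with $8B^3$ nodes. They obtained forward and inverse transforms of complexity $\mathcal O(B^4)$ and outlined a variant of complexity $\mathcal O(B^3\log^2B)$. Wülker [2018] added approximate transforms for scattered nodes, where the coefficients are recovered iteratively.

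Linear algebra shows that suitable sets of $\Omega$ nodes determine $f$ and that no smaller set does. The difficulty is to find such a set with a fast transform and with control of the condition number. The following theorem achieves both, and it lowers the operation count as well.

**Theorem 1.1.** *For every $B\ge2$ there is a set $X\subset\mathbb R^3$ of exactly $\Omega$ points with the following properties.*

1. *Arbitrary values on $X$ are interpolated by exactly one $f\in V_B$.*
2. *The maps $f|_X\mapsto(\hat f_{nlm})$ and $(\hat f_{nlm})\mapsto f|_X$ can be computed with $\mathcal O(B^3\log B)$ operations in exact complex arithmetic, using $\mathcal O(B^3)$ precomputed constants.*
3. *With an absolute constant $C$ and the weighted $\ell^2$ norm $\|\cdot\|_X$ of the samples defined in (9),*
$$
\tfrac23\|f\|_X\le\|f\|_H\le C B^9\|f\|_X,\qquad f\in V_B .
$$

*Properties 1 and 2 hold for every shell system in the sense of Definition 3.1, including an explicit one. For property 3, we prove that a suitable shell system exists.*

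We place $n^2$ nodes on the $n$th of $B$ concentric spheres. This resembles the sparse grids of Smolyak [1963] and interpolation on lower sets of tensor grids, for which fast algorithms are known [van der Hoeven and Schost, 2013]. However, the radial spaces belonging to consecutive degrees $l$ have opposite parities and are not nested. We resolve this by rescaling the odd part of $f$ and by giving the nodes a particular antipodal structure. The fast transform then splits the set of spheres recursively. The earlier results on which we draw are credited where they are used.

Section 2 describes the rescaling. Section 3 contains the sampling theorem and the transforms, Section 4 bounds the condition number, and Section 5 discusses the results.

## 2 Bandlimited functions in spherical coordinates

Write $x=r\xi$ with $\xi=(\xi_1,\xi_2,\xi_3)\in\mathbb S^2$. Let $\mathcal S$ be the algebra of complex polynomials restricted to $\mathbb S^2$. The polynomials of degree less than $n$ form the space

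$$
\mathcal S_n=\operatorname{span}\{Y_{lm}:|m|\le l<n\},\qquad \dim\mathcal S_n=n^2 .
$$

Put $w=\xi_1+\mathrm i\xi_2$ and $z=\xi_3$. By a *monomial* on the sphere we mean a function $w^j\bar w^kz^\epsilon$ with $j,k\ge0$ and $\epsilon\in\{0,1\}$. Its degree is $j+k+\epsilon$. Since $z^2=1-w\bar w$, the $n^2$ monomials of degree less than $n$ form a basis of $\mathcal S_n$. We write $[p]_a^c$ for the part of $p\in\mathcal S$ consisting of the monomials with degree in $[a,c)$.

Let $\mathcal P_l\subset\mathcal S$ consist of the restrictions of the homogeneous polynomials of degree $l$, with $\mathcal P_{-1}=\{0\}$. Then

$$
\dim\mathcal P_l=\binom{l+2}2,\qquad \mathcal P_l\subset\mathcal P_{l+2},\qquad \mathcal S_n=\mathcal P_{n-1}\oplus\mathcal P_{n-2}.
$$

Denote the even and odd parts of $p$ under $\xi\mapsto-\xi$ by $p^+$ and $p^-$, and define

$$
\tau_rp=p^++r\,p^-,\qquad r>0 .
$$

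These operators are diagonal in the monomial basis and satisfy $\tau_r\tau_s=\tau_{rs}$.

In the radial direction we use the variable $t=r^2$. Let $\Pi_k$ be the space of polynomials in $t$ of degree *less than* $k$, and set

$$
U_{a,c}=t^{\lfloor a/2\rfloor}\,\Pi_{c-a},\qquad 0\le a\le c\le B .
$$

Comparing exponents gives $U_{a+1,c}\subset U_{a,c}$. Interpolation in $U_{a,c}$ is uniquely solvable at any $c-a$ distinct positive points. We regard elements of $\mathbb C[t]\otimes\mathcal S$ as $\mathcal S$-valued polynomials in $t$.

**Lemma 2.1.** *The relation $f(r\,\cdot)=\tau_r\,g(r^2)$ defines a linear bijection $f\leftrightarrow g$ between $V_B$ and*

$$
G=\bigoplus_{|m|\le l<B}U_{l,B}\otimes Y_{lm}=\sum_{n=1}^B U_{n-1,B}\otimes\mathcal S_n .
$$

*Proof.* For fixed $l$ and $m$, the functions $H_{nlm}$ with $l<n\le B$ span the space of all $q(r^2)r^lY_{lm}$ with $q\in\Pi_{B-l}$. Since $Y_{lm}$ has the parity of $l$, we have $r^lY_{lm}=\tau_r(r^{2\lfloor l/2\rfloor}Y_{lm})$. This gives the first form of $G$. The second follows because the spaces $U_{l,B}$ decrease with $l$. $\square$

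## 3 Fast Fourier transforms on a minimal set of nodes

We first define the nodes and prove the sampling theorem. We then collect the required changes of basis and construct the transforms.

### 3.1 Minimal SGL sampling theorem

The nodes are selected from a product grid. Its spherical factor is the equiangular grid $\Gamma\subset\mathbb S^2$ with angles

$$
\vartheta_j=\frac{(2j+1)\pi}{4B},\qquad\varphi_k=\frac{k\pi}B,\qquad 0\le j,k<2B .
$$

It is the disjoint union of its northern half $\Gamma^+$, given by $j<B$, and $-\Gamma^+$. The radial factor consists of the points

$$
\rho_i=R\sin\frac{(2i+1)\pi}{4K},\qquad 0\le i<K,\qquad R=4\sqrt B,\quad K=32B .
$$

A finite set is *unisolvent* for a function space if restriction to the set is a bijection onto all functions on it.

**Definition 3.1 (Shell system).** A *shell system* consists of distinct radii $r_1,\dots,r_B\in\{\rho_0,\dots,\rho_{K-1}\}$, in any order, and sets

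$$
\emptyset=Z_{-1}\subset Z_0\subset\dots\subset Z_{B-1}\subset\Gamma^+
$$

such that each $Z_l$ is unisolvent for $\mathcal P_l$. Its set of nodes is

$$
X=\bigcup_{n=1}^Br_nX_n,\qquad X_n=Z_{n-1}\cup(-Z_{n-2}).
$$

We have $|X_n|=\binom{n+1}2+\binom n2=n^2$, so $|X|=\Omega$. The antipodal structure mentioned in the introduction is

$$
X_n\cup(-X_n)\subset X_{n+1}.\tag{1}
$$

An explicit shell system is given by any choice of distinct radii $r_n$ from the grid, together with

$$
Z_l=\{(\vartheta_j,\varphi_k):j+k\le l\}.
$$

Unisolvence follows from the classical argument of Radon [1948]. A homogeneous polynomial of degree $l$ that vanishes on $Z_l$ vanishes at $l+1$ pairwise non-proportional vectors in the plane of the meridian $\varphi_0$. It is therefore divisible by the linear form defining this plane, and that form is nonzero at the remaining points of $Z_l$. Repeating the argument with the quotient and the meridians $\varphi_1,\dots,\varphi_l$ shows that the polynomial is zero.

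For the rest of this section, fix an arbitrary shell system. Put $t_n=r_n^2$, $J_0=\mathcal S$, and

$$
J_n=\{p\in\mathcal S:\ \tau_{r_n}p=0\text{ on }X_n\},\qquad 1\le n\le B .
$$

Each of these spaces involves a different rescaling, but they are nested nevertheless.

**Lemma 3.2.** *We have $\mathcal S=\mathcal S_n\oplus J_n$ for all $n$, and $J_0\supset J_1\supset\dots\supset J_B$. Each $J_n$ is closed under multiplication by even elements of $\mathcal S$.*

*Proof.* Let $n\ge1$, and let $p\in\mathcal S_n=\mathcal P_{n-1}\oplus\mathcal P_{n-2}$ vanish on $X_n$. The set $X_n$ contains $\pm Z_{n-2}$, and the two components of $p$ have opposite parities. Hence both vanish on $Z_{n-2}$, and the component in $\mathcal P_{n-2}$ is zero. The other component then vanishes on $Z_{n-1}$ and is also zero. Thus $X_n$ is unisolvent for $\mathcal S_n$. As $\tau_{r_n}$ is an automorphism of $\mathcal S$ preserving $\mathcal S_n$, the first claim follows.

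If $p\in J_{n+1}$, then $p^++r_{n+1}p^-$ vanishes on $\pm X_n$ by (1). So $p^+$ and $p^-$ vanish separately on $X_n$, which gives $p\in J_n$. The last claim holds because $\tau_r$ commutes with multiplication by even functions. $\square$

**Theorem 3.3 (Minimal SGL sampling theorem).** *The node set $X$ of every shell system is unisolvent for $V_B$.*

*Proof.* Since $|X|=\dim V_B$, it suffices to prove injectivity. Let $f\in V_B$ vanish on $X$. The corresponding $g\in G$ satisfies $g(t_k)\in J_k$ for all $k$. Suppose that $g\ne0$, and let $n\ge1$ be minimal such that $g$ takes values in $\mathcal S_n$. For $k\ge n$, Lemma 3.2 gives

$$
g(t_k)\in\mathcal S_n\cap J_k\subset\mathcal S_n\cap J_n=\{0\}.
$$

The coefficients of the $Y_{n-1,m}$ in $g$ lie in $U_{n-1,B}$ and vanish at the $B-n+1$ points $t_n,\dots,t_B$. They are therefore zero, contrary to the choice of $n$. $\square$

### 3.2 Changes of basis and grid transforms

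We count complex arithmetic operations. Constants that depend only on $B$ and the shell system may be precomputed.

The following operations on data of length $N$ are known to cost $\mathcal O(N\log 2N)$: discrete Fourier transforms, polynomial multiplication and division with remainder, power series division, Taylor shifts, and multiplication by Toeplitz or Hankel matrices [Pan, 2001]. We also use the transposition principle: a linear algorithm for an $N\times N$ matrix yields one for its transpose with the same order of cost, up to $\mathcal O(N)$ [Bürgisser et al., 1997, Chap. 13].

The next lemma is known. Parts (a) and (b) go back to Bostan et al. [2008], and we include a short proof to show that the bounds are uniform in the parameters.

**Lemma 3.4.** *In $\Pi_N$, one can pass in either direction between monomial coefficients and each of the following in $\mathcal O(N\log2N)$ operations, with an absolute implied constant:*

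- *(a) coefficients in the Laguerre basis $L_k^{(\alpha)}(t)$, where $\alpha>-1$;*
- *(b) coefficients in the Jacobi basis $P_k^{(\alpha,\beta)}(1-2t)$, where $\alpha,\beta>-1$ and $\lambda=\alpha+\beta+1>0$;*
- *(c) values at the points $c\sin^2((2j+1)\pi/4N)$, $0\le j<N$, where $c>0$.*

*Proof.* (a) For $j\le k$, the coefficient of $t^j$ in $L_k^{(\alpha)}$ is

$$
\Gamma(k+\alpha+1)\cdot\frac1{(k-j)!}\cdot\frac{(-1)^j}{j!\,\Gamma(j+\alpha+1)} .
$$

Up to diagonal factors, the matrix is triangular Toeplitz, and so is its inverse.

(b) For $j\le k$, the coefficient of $t^j$ in $P_k^{(\alpha,\beta)}(1-2t)$ is

$$
A_{jk}=\frac{\Gamma(k+\alpha+1)}{\Gamma(k+\lambda)}\cdot\frac{\Gamma(k+j+\lambda)}{(k-j)!}\cdot\frac{(-1)^j}{j!\,\Gamma(j+\alpha+1)} .
$$

The middle factor is $\Gamma(2j+\lambda)$ times the coefficient of $y^k$ in $y^j(1-y)^{-2j-\lambda}$. Up to diagonal factors, $A^{\mathrm T}$ is thus the map

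$$
p\mapsto(1-y)^{-\lambda}\,p\bigl(y/(1-y)^2\bigr)\bmod y^N .
$$

With $v=1/(1-y)$, we have $y/(1-y)^2=(v-\frac12)^2-\frac14$. Two Taylor shifts give $q(v)=p((v-\frac12)^2-\frac14)$. A reversal and a further Taylor shift give $(1-y)^{2N}q(1/(1-y))$, and one power series product finishes the computation. The transposition principle gives the bound for $A$.

For the inverse, let $M$ be the Hankel moment matrix of $t^\alpha(1-t)^\beta$ on $[0,1]$. By orthogonality, $\Lambda=A^{\mathrm T}MA$ is diagonal and invertible, so $A^{-1}=\Lambda^{-1}A^{\mathrm T}M$.

(c) These points are an affine image of the Chebyshev nodes $\cos((2j+1)\pi/2N)$. At the latter, evaluation and interpolation in the monomial basis cost $\mathcal O(N\log2N)$ by [Pan, 1998]. $\square$

**Corollary 3.5.**

- *(a) One can pass in either direction between the SGL coefficients of $f\in V_B$ and the monomial coefficients of the corresponding $g\in G$ in $\mathcal O(B^3\log B)$ operations.*
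- *(b) In $\mathcal O(B^2\log B)$ operations, one can evaluate an element of $\mathcal S_B$ on $\Gamma$, or compute an element of $\mathcal S_{4B}$ with arbitrarily prescribed values on $\Gamma$.*

*Proof.* (a) In the radial direction, apply Lemma 3.4(a) for each pair $(l,m)$. For the spherical direction, write $l=|m|+\epsilon+2k$. If $m\ge0$, the quadratic transformation [Szegő, 1975, Theorem 4.1] shows that $Y_{lm}$ is a nonzero multiple of

$$
w^mz^\epsilon P_k^{(m,\epsilon-1/2)}(1-2w\bar w).
$$

For $m<0$, interchange $w$ and $\bar w$ and replace $m$ by $|m|$. Apply Lemma 3.4(b) for each $m$, each $\epsilon$, and each power of $t$. In total there are $\mathcal O(B^2)$ conversions of length at most $B$.

(b) We seek the interpolant in the form

$$
\sum_{m=0}^{2B-1}\sum_{\epsilon=0}^1w^mz^\epsilon\,p_{m\epsilon}(w\bar w),\qquad p_{m\epsilon}\in\Pi_B ,
$$

which has degree less than $4B$. Discrete Fourier transforms in $\varphi$ separate the orders $m$. Sums and differences of the data at $\vartheta_j$ and $\pi-\vartheta_j$ separate the two values of $\epsilon$. Division by $\sin^m\vartheta_j\cos^\epsilon\vartheta_j\ne0$ leaves the required values $p_{m\epsilon}(\sin^2\vartheta_j)$ for $j<B$, and Lemma 3.4(c) applies. For evaluation, perform these steps in reverse with the orders $|m|<B$, using $\bar w^{|m|}$ when $m<0$. $\square$

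### 3.3 Fast transforms

Grid transforms can produce some polynomial that fits the samples, but it will generally lie outside $G$. The main task is to correct it without changing the sampled values. The correction has a spherical part and a radial part.

#### 3.3.1 Spherical part: truncated projections

Let $\pi_b$ be the projection of $\mathcal S$ onto $\mathcal S_b$ along $J_b$. We need its restriction to degrees near $b$,

$$
T_{b,d}\,p=[\pi_bp]_{b-d}^b\qquad\text{for }p=[p]_b^{b+d}.
$$

Reducing a polynomial by a sparse selection of precomputed relations is an idea of van der Hoeven and Larrieu [2018], who treat sufficiently regular bivariate Gröbner bases; see also [Neiger et al., 2020]. We need a truncated version for the spaces $J_b$, applied to many inputs at once, and we prove it directly.

Set $\delta=3-\log_27>0$. Cutting into square blocks and using the algorithm of Strassen [1969], one can multiply a $k\times k$ matrix by a $k\times h$ matrix in

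$$
\mathcal O\bigl(k^2h\,(k^{-\delta}+h^{-\delta})\bigr)\tag{2}
$$

operations.

**Lemma 3.6.** *Let $1\le b\le B$, and let $d$ be a power of two with $4\le d\le8B$. Using $\mathcal O(B^2\log d)$ constants, one can apply $T_{b,d}$ to $h$ polynomials in*

$$
\mathcal O\Bigl(hBd\log d+hB^2\bigl((d/B)^\delta+h^{-\delta}\log d\bigr)\Bigr)
$$

*operations.*

*Proof.* The matrix of $T_{b,4}$ has $\mathcal O(B)$ rows and columns, so (2) covers $d=4$. We now reduce $T_{b,2d}$ to one application of $T_{b,d}$.

Put $s=d/2$. A *shift* is a monomial $w^j\bar w^k$ with $j,k$ even and less than $s$. Shifts have degree less than $d$, and multiplication by a shift preserves $J_b$ by Lemma 3.2. An *anchor* is a monomial in which the exponents of $w$ and $\bar w$ are each congruent to $0$ or $1$ modulo $s$. Every monomial is uniquely the product of a shift and an anchor. Also, for every monomial $\gamma$ there is a shift $\sigma$ such that $\sigma\gamma$ is an anchor.

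*Step 1: lowering the degree.* Let $p=[p]_b^{b+2d}$. Write $p=\sum_\alpha Q_\alpha\alpha$, where $\alpha$ runs over anchors and each $Q_\alpha$ is a linear combination of shifts. Set

$$
q=\sum_\alpha Q_\alpha\,\pi_b(\alpha).\tag{3}
$$

Then $p-q\in J_b$ and $q\in\mathcal S_{b+d}$. We compute only $[q]_{b-2d}^{b+d}$. With $p'=[q]_b^{b+d}$, we have

$$
T_{b,2d}\,p=[q]_{b-2d}^b+[\pi_bp']_{b-2d}^b .
$$

*Step 2: recursion.* Compute $T_{b,d}\,p'=[\pi_bp']_{b-d}^b$, and put

$$
e=p'-T_{b,d}\,p',\qquad u=\pi_bp'-T_{b,d}\,p' .
$$

The polynomial $e=[e]_{b-d}^{b+d}$ is now known, and $u$ contains only monomials of degree less than $b-d$. It remains to find $[u]_{b-2d}^{b-d}$.

*Step 3: recovering the lower degrees.* We have $e-u=p'-\pi_bp'\in J_b$. For every shift $\sigma$, it follows that $\sigma e-\sigma u\in J_b$, while $\sigma u\in\mathcal S_b$. Hence

$$
\sigma u=\pi_b(\sigma e).
$$

Expand $e=\sum_{\alpha,\sigma'}e_{\alpha,\sigma'}\,\sigma'\alpha$ in anchors and shifts. Given a monomial $\gamma$ with degree in $[b-2d,b-d)$, choose $\sigma$ such that $\beta=\sigma\gamma$ is an anchor. The coefficient of $\gamma$ in $u$ equals that of $\beta$ in $\sigma u$, namely

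$$
\sum_\alpha\sum_{\sigma'}c_{\beta\alpha}(\sigma\sigma')\,e_{\alpha,\sigma'} .\tag{4}
$$

Here $c_{\beta\alpha}(\sigma\sigma')$ is the coefficient of $\beta$ in $\pi_b(\sigma\sigma'\alpha)$, which does not depend on the input.

*Cost.* All anchors that occur have degree in $[b-3d,b+2d)$. There are $k=\mathcal O(B/d)$ such anchors: the exponent of $w$ has $\mathcal O(B/d)$ possible values, and each leaves $\mathcal O(1)$ possibilities for the other exponents. To each anchor belongs an $(s/2)\times(s/2)$ array indexed by the shifts.

In (3), the contribution of $\sigma\alpha$ to the coefficient of $\sigma'\beta$ depends only on $\alpha$, $\beta$, and $\sigma'/\sigma$. In (4), the matrix entry depends only on $\alpha$, $\beta$, and $\sigma\sigma'$. After reversing the input arrays in (4), both maps are therefore $k\times k$ matrices of two-dimensional convolutions.

Embed these into cyclic convolutions of size $s\times s$, and store the Fourier transforms of their kernels. This takes $\mathcal O(k^2d^2)=\mathcal O(B^2)$ constants. For $h$ inputs, we need $\mathcal O(hk)$ two-dimensional FFTs. At each of the $s^2$ frequencies, we also need a product of a $k\times k$ matrix with a $k\times h$ matrix. By (2), Steps 1 and 3 cost

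$$
\mathcal O\Bigl(hBd\log d+hB^2\bigl((d/B)^\delta+h^{-\delta}\bigr)\Bigr).
$$

Summing over the dyadic values of $d$ proves the lemma. $\square$

#### 3.3.2 Radial part: splitting the shells

For $0\le a<c\le B$, define

$$
W_{a,c}=J_a\cap\mathcal S_c,\qquad G_{a,c}=\sum_{n=a+1}^cU_{n-1,c}\otimes W_{a,n}\ \subset\ U_{a,c}\otimes W_{a,c}.
$$

In particular, $G_{0,B}=G$. We store $p\in W_{a,c}$ by its $c^2-a^2$ coefficients $v=[p]_a^c$. They determine $p$, because $p=v-\pi_av$.

Let $a<b<c$. The decomposition $p=p_1+p_2$ with $p_1=\pi_bp$, together with $J_b\subset J_a$, gives

$$
W_{a,c}=W_{a,b}\oplus W_{b,c}.\tag{5}
$$

In the stored coordinates it reads

$$
[p_2]_b^c=[p]_b^c,\qquad [p_1]_a^b=[p]_a^b+\bigl[\pi_b[p]_b^c\bigr]_a^b .
$$

Both splitting and recombining thus require one application of $T_{b,d}$ with $d\ge c-a$.

Next, put $D=\prod_{b<n\le c}(t-t_n)$. Then

$$
U_{a,c}=U_{b,c}\oplus D\,U_{a,b}.\tag{6}
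$$

Indeed, both summands lie in $U_{a,c}$, their dimensions add up to $c-a$, and no nonzero element of $U_{b,c}$ vanishes at all zeros of $D$.

To compute (6), remove the common factor $t^{\lfloor a/2\rfloor}$, leaving $p\in\Pi_{c-a}$, and set $k=\lfloor b/2\rfloor-\lfloor a/2\rfloor\le b-a$. Since $D(0)\neq0$, we can form the power series quotient $Q_0=p/D\bmod t^k$. Division with remainder gives $(p-DQ_0)/t^k=R_1+DQ_1$, and

$$
p=t^kR_1+D\,(Q_0+t^kQ_1)
$$

is the required decomposition. Its cost is $\mathcal O((c-a)\log(c-a))$.

**Algorithm 1: $\operatorname{Reduce}_{a,c}(P)$, for $P\in U_{a,c}\otimes W_{a,c}$.**

1. If $c=a+1$, return $P$. Otherwise set $b=\lfloor(a+c)/2\rfloor$.
2. Use (5) and (6) to write $P=P_1+DP_2+P_3+DP_4$ with
$$
\begin{aligned}
P_1&\in U_{b,c}\otimes W_{a,b}, &\qquad P_2&\in U_{a,b}\otimes W_{a,b},\\
P_3&\in U_{b,c}\otimes W_{b,c}, &\qquad P_4&\in U_{a,b}\otimes W_{b,c}.
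\end{aligned}
$$
3. Compute $g_2=\operatorname{Reduce}_{a,b}(P_2)$ and $g_3=\operatorname{Reduce}_{b,c}(P_3)$.
4. Return $g=P_1+Dg_2+g_3$.

**Lemma 3.7.** *The output of Algorithm 1 satisfies*

$$
g\in G_{a,c},\qquad (P-g)(t_n)\in J_n\quad\text{for }a<n\le c.\tag{7}
$$

*The call $\operatorname{Reduce}_{0,B}$ takes $\mathcal O(B^3\log B)$ operations and uses $\mathcal O(B^3)$ constants.*

*Proof.* We prove (7) by induction on $c-a$. For $c=a+1$ it holds because $G_{a,a+1}=U_{a,a+1}\otimes W_{a,a+1}$.

In the general case, each of the three summands of $g$ lies in $G_{a,c}$. For $P_1$ this follows from $U_{b,c}\subset U_{b-1,c}$, for $Dg_2$ from $DU_{n-1,b}\subset U_{n-1,c}$, and for $g_3$ from $W_{b,n}\subset W_{a,n}$. Moreover,

$$
P-g=D(P_2-g_2)+(P_3-g_3)+DP_4 .
$$

Evaluate this identity at $t_n$. If $n>b$, then $D(t_n)=0$, and the middle term lies in $J_n$ by induction. If $n\le b$, the first term lies in $J_n$ by induction, and the other two lie in $W_{b,c}\subset J_b\subset J_n$. This proves (7).

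For the cost, consider depth $i$ of the recursion and put $h=B/2^i$. There are at most $B/h$ calls at this depth. In a call that does not return at once, $h>1$ and $h/2\le c-a\le2h$. Such a call performs $\mathcal O(Bh)$ univariate operations of length $\mathcal O(h)$. It also applies $T_{b,d}$ twice to $c-a$ polynomials, where $d$ is the least power of two with $d\ge\max(4,c-a)$. By Lemma 3.6, the total cost at this depth is

$$
\mathcal O\Bigl(B^2h\log2h+B^3\bigl((h/B)^\delta+h^{-\delta}\log2h\bigr)\Bigr).\tag{8}
$$

Over $h=B,B/2,B/4,\dots$, the first term sums to $\mathcal O(B^3\log B)$. The other two sum to $\mathcal O(B^3)$ because $\delta>0$. The number of constants is $\mathcal O\bigl(\sum_h(B/h)B^2\log2h\bigr)=\mathcal O(B^3)$. $\square$

#### 3.3.3 The complete transforms

**Algorithm 2: Forward transform.** The input is $f|_X$.

1. For each $n$, extend the data $f(r_n\xi)$, $\xi\in X_n$, by zero to $\Gamma$. Compute an interpolant $q_n\in\mathcal S_{4B}$ of the extended data.
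2. Compute $p_n=\pi_B\tau_{r_n}^{-1}q_n$ for all $n$.
3. Compute $P\in\Pi_B\otimes\mathcal S_B=U_{0,B}\otimes W_{0,B}$ with $P(t_n)=p_n$ for all $n$. To do so, prescribe zero at the unused points $\rho_i^2$, interpolate in $\Pi_K$, and take the remainder modulo $\prod_{n=1}^B(t-t_n)$.
4. Compute $g=\operatorname{Reduce}_{0,B}(P)$ and convert $g$ to SGL coefficients.

**Algorithm 3: Inverse transform.** The input is $(\hat f_{nlm})$.

1. Compute the monomial coefficients of the corresponding $g\in G$.
2. Evaluate $g$ at all points $\rho_i^2$, and keep $g(t_1),\dots,g(t_B)$.
3. For each $n$, evaluate $\tau_{r_n}g(t_n)$ on $\Gamma$, and keep the values on $X_n$.

**Theorem 3.8 (Fast minimal SGL transforms).** *For every shell system, Algorithms 2 and 3 are exact on $V_B$. Each takes $\mathcal O(B^3\log B)$ operations and uses $\mathcal O(B^3)$ precomputed constants.*

*Proof.* In Algorithm 2, Lemma 3.7 gives $g\in G$ and $g(t_n)-p_n\in J_n$. Also, $p_n-\tau_{r_n}^{-1}q_n\in J_B\subset J_n$. Hence $\tau_{r_n}g(t_n)=q_n$ on $X_n$. The element of $V_B$ corresponding to $g$ therefore has the given samples, and it equals $f$ by Theorem 3.3.

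The cost of Step 1 is bounded by Corollary 3.5(b). Step 2 follows from Lemma 3.6 with $b=h=B$ and $4B\le d\le8B$, since $\pi_Bq=[q]_0^B+T_{B,d}[q]_B^{4B}$ for $q\in\mathcal S_{4B}$. Step 3 consists of $B^2$ applications of Lemma 3.4(c) and $B^2$ divisions, all of length $\mathcal O(B)$. Step 4 is covered by Lemma 3.7 and Corollary 3.5(a).

Algorithm 3 is correct by Lemma 2.1, and its cost follows from Corollary 3.5 and Lemma 3.4(c). Finally, only $\mathcal O(B)$ different univariate conversions occur, so they do not affect the bound on the number of constants. $\square$

## 4 Condition of the transforms

We now use the freedom in Definition 3.1 to control the amplification of errors in the samples.

### 4.1 Discrete norms

Let $\|\cdot\|$ denote the norm of $L^2(\mathbb S^2)$. The Driscoll-Healy weights $\nu(\xi)$ on $\Gamma$, normalized to total mass $4\pi$, are positive and satisfy $\nu(-\xi)=\nu(\xi)$. For $Z\subset\Gamma$, put

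$$
\|p\|_Z^2=\sum_{\xi\in Z}\nu(\xi)|p(\xi)|^2 .
$$

Then $\|p\|_\Gamma=\|p\|$ for all $p\in\mathcal S_B$; see [Prestin and Wülker, 2016, Theorem 3.1 and Lemma 3.2].

In the radial direction, let

$$
\Delta_i=\Bigl[R\sin\frac{i\pi}{2K},\,R\sin\frac{(i+1)\pi}{2K}\Bigr),\qquad \mu(\rho_i)=|\Delta_i|\,\rho_i^2\,\mathrm e^{-\rho_i^2}.
$$

The intervals $\Delta_i\ni\rho_i$ partition $[0,R)$. We define the norms on the nodes and on the full grid by

$$
\|f\|_X^2=\sum_{n=1}^B\mu(r_n)\,\|f(r_n\cdot)\|_{X_n}^2,\qquad
\|f\|_*^2=\sum_{i=0}^{K-1}\mu(\rho_i)\,\|f(\rho_i\cdot)\|_\Gamma^2 .\tag{9}
$$

**Lemma 4.1.** *For $f\in V_B$, we have $\frac12\|f\|_H\le\|f\|_*\le\frac32\|f\|_H$.*

*Proof.* By orthogonality of the $Y_{lm}$, it suffices to treat $f=p(r)Y_{lm}$. Here $p$ is even or odd and has degree at most $2B-2$. The function $\psi(r)=rp(r)\mathrm e^{-r^2/2}$ is a combination of Hermite functions of index $k\le2B-1$. These are orthogonal eigenfunctions of $-\mathrm d^2/\mathrm dr^2+r^2$ with eigenvalues $2k+1$. By parity, we obtain

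$$
\int_0^\infty\bigl(|\psi'|^2+r^2|\psi|^2\bigr)\,\mathrm dr\le4B\int_0^\infty|\psi|^2\,\mathrm dr .
$$

Let $\psi_0$ equal $\psi(\rho_i)$ on $\Delta_i$ and zero on $[R,\infty)$. Since $|\Delta_i|\le R\pi/2K\le1/R$, the Cauchy-Schwarz inequality on each $\Delta_i$ gives

$$
\int_0^\infty|\psi-\psi_0|^2\le\frac1{R^2}\int_0^R|\psi'|^2+\frac1{R^2}\int_R^\infty r^2|\psi|^2\le\frac14\int_0^\infty|\psi|^2 .
$$

The $L^2(0,\infty)$ norms of $\psi$ and $\psi_0$ are $\|f\|_H$ and $\|f\|_*$, respectively. $\square$

### 4.2 Choice of the nodes

Let $E\subset\mathbb C^M$ be spanned by the orthonormal columns of an $M\times d$ matrix $A$. Write $A_Z$ for the submatrix with rows in $Z$. Then $\mathbf P^E(Z)=|\det A_Z|^2$ is a probability distribution on the $d$-element subsets of $\{1,\dots,M\}$.

**Theorem 4.2 (Lyons [2003]; see also [Lyons, 2014, Sect. 2.4 and Theorem 2.7]).** *If $E\subset E'$, there are jointly distributed random sets $Z\subset Z'$ with distributions $\mathbf P^E$ and $\mathbf P^{E'}$.*

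Shah and Urschel [2026] applied this theorem along a chain of subspaces to find row orderings with polynomial growth in Gaussian elimination. The next lemma follows their approach. The expectation in its proof is a standard calculation for volume sampling [Avron and Boutsidis, 2013].

**Lemma 4.3.** *Let $Y$ be a set of $M$ points with positive weights, and let $\|\cdot\|_Z$ denote the weighted $\ell^2$ norm on $Z\subset Y$. Let $E_1\subset\dots\subset E_k$ be spaces of functions on $Y$ with dimensions $d_j\ge1$. There are sets $Z_1\subset\dots\subset Z_k\subset Y$ with $|Z_j|=d_j$, and numbers $\kappa_j$, such that*

$$
\|p\|_Y\le\kappa_j\|p\|_{Z_j}\quad(p\in E_j),\qquad\sum_j\kappa_j^2\le M\sum_jd_j .
$$

*Proof.* After rescaling the functions, we may assume that all weights equal one. For a single space,

$$
\mathbb E\,\|A_Z^{-1}\|_{\mathrm F}^2\le\sum_{|Z|=d}\|\operatorname{adj}A_Z\|_{\mathrm F}^2=(M-d+1)\,d .
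$$

To see the equality, note that each set of $d-1$ rows lies in $M-d+1$ sets $Z$. For each deleted column, the squared moduli of the remaining maximal minors sum to one by the Cauchy-Binet formula.

Join the couplings of Theorem 4.2 into a Markov chain $Z_1\subset\dots\subset Z_k$, and let $\kappa_j$ be the Frobenius norm of the $j$th inverse. The expectation of $\sum_j\kappa_j^2$ is at most $M\sum_jd_j$, so some outcome has the stated property. $\square$

The spaces $\mathcal P_l$ are nested only within one parity class. We select the sets for one class first and then insert the others.

**Lemma 4.4.** *The sets $Z_l$ in Definition 3.1 can be chosen so that*

$$
\|p\|\le76B^6\,\|p\|_{X_n},\qquad p\in\mathcal S_n,\quad1\le n\le B .
$$

*Proof.* For $p\in\mathcal P_l$ with $l<B$, we have $\|p\|^2=2\|p\|_{\Gamma^+}^2$. Apply Lemma 4.3 on the $2B^2$ points of $\Gamma^+$ to the spaces $\mathcal P_l$ with $0\le l<B$ and $l\equiv B-1\pmod 2$. Their dimensions sum to at most $B^3$. We obtain nested sets with

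$$
\|p\|\le\kappa\|p\|_{Z_l}\quad(p\in\mathcal P_l,\ l\equiv B-1),\qquad\kappa^2=4B^5 .\tag{10}
$$

The inequality holds trivially for $l=-1$.

Now let $0\le l\le B-2$ with $l\equiv B\pmod2$, and let $p\in\mathcal P_l$. Apply (10) to $\xi_ip\in\mathcal P_{l+1}$ for $i=1,2,3$, and sum the squares. Since $\sum_i\xi_i^2=1$, this gives

$$
\|p\|\le\kappa\|p\|_{Z_{l+1}} .\tag{11}
$$

Given values $y$ on $Z_{l-1}$, let $q_i\in\mathcal P_{l-1}$ interpolate $\xi_iy$ there. Then $q=\sum_i\xi_iq_i\in\mathcal P_l$ interpolates $y$. From $|q|^2\le\sum_i|q_i|^2$ and (10), we get

$$
\|q\|\le\kappa\|y\|_{Z_{l-1}} .\tag{12}
$$

In particular, $N=\{p\in\mathcal P_l:p=0\text{ on }Z_{l-1}\}$ has dimension $l+1$. By (11), it restricts injectively to the $2l+3$ points of $Z_{l+1}\setminus Z_{l-1}$. Lemma 4.3 with $k=1$ yields a set $F$ of $l+1$ of these points such that $\|p\|_{Z_{l+1}}\le2B\|p\|_F$ for $p\in N$. Define $Z_l=Z_{l-1}\cup F$.

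For $p\in\mathcal P_l$, take $q$ from (12) with $y=p|_{Z_{l-1}}$. Then $p-q\in N$, and so

$$
\|p\|_{Z_{l+1}}\le\|q\|+2B\bigl(\|p\|_F+\|q\|\bigr)\le3B\bigl(\|p\|_{Z_l}+\kappa\|p\|_{Z_{l-1}}\bigr).\tag{13}
$$

Since $|Z_l|=\dim\mathcal P_l$, (11) and (13) show that $Z_l$ is unisolvent for $\mathcal P_l$.

Finally, let $p\in\mathcal S_n$ and $\eta=\|p\|_{X_n}$. Choose $l\in\{n-1,n-2\}$ with $l\equiv B\pmod2$. Write $p=p'+p''$, where $p'\in\mathcal P_l$ and $p''$ has the opposite parity. Because $\pm Z_{n-2}\subset X_n$, both parts have norm at most $\eta$ on $Z_{n-2}$.

If $l=n-1$, then (10) gives $\|p''\|\le\kappa\eta$. Hence $\|p'\|_{Z_l}\le2\kappa\eta$, and (13) gives $\|p'\|_{Z_{l+1}}\le9B\kappa\eta$.

If $l=n-2$, the same bound on $\|p'\|_{Z_{l+1}}$ follows directly from (13), or from $p'=0$ when $l=-1$. Since $Z_{l+1}\subset X_n$, (10) then gives

$$
\|p''\|\le\kappa\bigl(\eta+\|p'\|_{Z_{l+1}}\bigr)\le10B\kappa^2\eta .
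$$

In both cases $\|p'\|\le9B\kappa^2\eta$ by (11). Therefore $\|p\|\le19B\kappa^2\eta=76B^6\eta$. $\square$

### 4.3 The condition number

Estimating the shells one after another would multiply $B$ polynomial factors. A telescoping sum of Smolyak type, which (1) makes available, lets us add them instead.

**Theorem 4.5 (Polynomial conditioning).** *There is an absolute constant $C$ such that, for every $B\ge2$, some shell system satisfies*

$$
\tfrac23\|f\|_X\le\|f\|_H\le CB^9\|f\|_X,\qquad f\in V_B .
$$

*Proof.* The first inequality follows from $\|f\|_X\le\|f\|_*$ and Lemma 4.1.

Choose the sets $Z_l$ by Lemma 4.4. To choose the radii, apply Lemma 4.3 to $U_{B-1,B}\subset\dots\subset U_{0,B}$ on the $K$ points $\rho_i^2$, with weights $\mu(\rho_i)$. Label the resulting nested sets as $\{t_{a+1},\dots,t_B\}$. Let $I_a$ be the operator of interpolation in $U_{a,B}$ at these points. Then, for every function $u$,

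$$
\sum_i\mu(\rho_i)\,|I_au(\rho_i^2)|^2\le\lambda_a^2\sum_{k>a}\mu(r_k)\,|u(t_k)|^2,\tag{14}
$$

where $\sum_{a<B}\lambda_a^2\le32B^3$. In particular, $\sum_{a<B}\lambda_a\le6B^2$. Set $I_B=0$ and $\lambda_B=0$.

Let $g\in G$ correspond to $f\in V_B$, and define

$$
h_n=(I_{n-1}-I_n)\,\tau_{r_n}g,\qquad1\le n\le B .
$$

The operators $I_a$ act on $t$ and commute with $\tau_{r_n}$. Since $I_0g=g$, we have

$$
f(\rho_i\cdot)=\sum_{n=1}^B\tau_{\rho_i/r_n}\,h_n(\rho_i^2).\tag{15}
$$

For $l\ge n$, the coefficient of $Y_{lm}$ in $g$ lies in $U_{n,B}$ and is reproduced by both $I_{n-1}$ and $I_n$. Thus $h_n$ takes values in $\mathcal S_n$.

We claim that for $k\ge n$,

$$
\|\tau_{r_n}g(t_k)\|_{X_n}=\|\tau_{r_n/r_k}f(r_k\cdot)\|_{X_n}\le\frac{r_n}{\rho_0}\,\|f(r_k\cdot)\|_{X_k}.\tag{16}
$$

For $k=n$, this holds because $r_n\ge\rho_0$. For $k>n$, the symmetric set $X_n\cup(-X_n)$ lies in $X_k$ by (1). Even and odd functions are orthogonal on this set, so there $\tau_{r_n/r_k}$ has norm at most $\max(1,r_n/r_k)\le r_n/\rho_0$.

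Apply Lemma 4.4 to each $h_n(\rho_i^2)$, then (14) in each direction $\xi\in X_n$, and then (16). This gives

$$
\Bigl(\sum_i\mu(\rho_i)\,\|h_n(\rho_i^2)\|^2\Bigr)^{1/2}\le76B^6\,(\lambda_{n-1}+\lambda_n)\,\frac{r_n}{\rho_0}\,\|f\|_X .
$$

On $L^2(\mathbb S^2)$, the operator $\tau_{\rho_i/r_n}$ has norm at most $R/r_n$. Moreover, $R/\rho_0=1/\sin(\pi/4K)\le64B$. By (15) and the triangle inequality,

$$
\|f\|_*\le76B^6\cdot64B\cdot12B^2\,\|f\|_X .
$$

Lemma 4.1 completes the proof. $\square$

Theorems 3.3, 3.8, and 4.5 together prove Theorem 1.1.

## 5 Discussion and conclusions

The table compares the two sampling theorems. Condition numbers refer to the weighted samples.

| | Samples | Operations | Condition number |
|---|---|---|---|
| Prestin and Wülker [2016] | $8B^3$ | $\mathcal O(B^4)$, or $\mathcal O(B^3\log^2B)$ | $1$ |
| Any shell system | $\Omega\sim B^3/3$ | $\mathcal O(B^3\log B)$ | no bound proved |
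| Shell system of Theorem 4.5 | $\Omega\sim B^3/3$ | $\mathcal O(B^3\log B)$ | $\mathcal O(B^9)$ |

The number of samples cannot be reduced further, and the operation count $\mathcal O(\Omega\log\Omega)$ has the order of a classical FFT of the same size. In exchange, the transform is no longer guaranteed to be an isometry. We do not claim that the operation count or the exponent $9$ is optimal.

The proofs of Theorem 3.3 and Lemma 3.7 use only that the radii are positive and distinct. For arbitrary such radii, the radial interpolation in Algorithm 2 and the radial evaluation in Algorithm 3 can be done by the general $\mathcal O(B\log^2B)$ algorithms [Pan, 2001]. Consequently, an explicit subset of $\Omega$ of the $8B^3$ nodes of Prestin and Wülker already supports exact transforms in $\mathcal O(B^3\log^2B)$ operations.

Strassen's algorithm serves only to make the last two terms in (8) summable. With ordinary matrix multiplication, the same proof gives $\mathcal O(B^3\log^2B)$ for the forward transform. Given a shell system, all projections needed in the precomputation are obtained from linear systems of order at most $B^2$. The cost of finding the particular system in Theorem 4.5 is not estimated here.

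Our algorithms pass through monomial bases, which are badly conditioned, and we have not carried out floating-point experiments. A natural next step is to perform the recursion of Section 3.3 in well-conditioned bases while keeping its complexity.
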